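# Class-Specific Latent Variables via Rayleigh Quotients: A Short Proof of Convergence for ELVES

Claude

*Autonomous unpublished manuscript*

## Abstract

The feature selection method ELVES extracts a class-specific latent variable by filtering the graph operator of one class with that of another. Its main theorem states that, on product manifolds, the leading eigenvector of the filtered operator converges to the first nonconstant eigenfunction of the class-specific factor. We give a short proof. Two bounds on one Rayleigh quotient replace the comparison with an ideal filter, the matrix perturbation lemmas and the Davis–Kahan theorem. No eigenvector convergence theorem is assumed. We obtain squared error $O(m\sigma_d)$ with probability at least $1-d^{-10}$, so the second term of the original bound can be dropped.

## 1 Introduction

When features greatly outnumber samples, two classes can be compared through the graphs they induce on the features. ELVES [1] removes the low frequencies of one graph from the operator of the other, and calls the leading eigenvector of the result a *differential vector*. Theorem 1 of [1] identifies the limit of this vector. The same statement for two sensors appears in the earlier work of Yoffe, Moscovich and Jaffe [2, Theorem 3], and Sristi et al. [3] analyze a related operator for block models.

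The proof in [1] has three stages. (i) It transfers the eigenvector convergence theorem of Cheng and Wu [4] to the symmetric Laplacian. (ii) It estimates all inner products between the low eigenvectors of the two graphs. (iii) It splits the filter in two, compares it with an ideal filter through three matrix lemmas, and applies Davis–Kahan. The only other proof we know, in [2], uses the same first two stages and the same splitting.

Stage (iii) also leaves a difficulty open. Eq. 93 of [1] uses the spectral gap of the Laplace–Beltrami operator, which is a constant. The gap of the matrix being perturbed is only of order $\sigma_d$ once two class-specific modes pass the threshold. Our argument works with this smaller gap.

This paper makes three contributions.

1. We replace stage (iii) by one elementary inequality, valid for every orthogonal projection.
2. We verify its inputs from weaker cited results: the Taylor expansion of the Gaussian kernel, scalar concentration, and the consistency, without a rate, of one eigenvalue per graph.
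3. We cover the whole bandwidth range of [1], with a smaller error bound and a smaller failure probability.

Several ingredients are borrowed. Bounding an angle by a Rayleigh quotient goes back to Eckart [5]. Deriving eigenvector convergence from a small residual and a crude eigenvalue bound is the strategy of Calder and García Trillos [6] and of [4]. The pointwise estimate behind that residual is due to Singer [7]. Cheng and Wu [4] sharpen eigenvalue rates using the faster convergence of Dirichlet forms, and Lemma 6(c) below is an off-diagonal version of their argument.

## 2 Problem Setting and Preliminary

### 2.1 Product Manifolds

Let $\mathcal M_a,\mathcal M_b,\mathcal M_s$ be smooth, compact, connected Riemannian manifolds without boundary. The products $\mathcal M_1=\mathcal M_a\times\mathcal M_s$ and $\mathcal M_2=\mathcal M_b\times\mathcal M_s$ are isometrically embedded in Euclidean spaces. The datasets $X^{(1)},X^{(2)}$ consist of the points
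$$x_i^{(1)}=(a_i,s_i),\qquad x_i^{(2)}=(b_i,s_i),\qquad i=1,\dots,d.$$

On each manifold, $0=\mu_0<\mu_1\le\cdots$ are the eigenvalues of $-\Delta$. The eigenfunctions $f_0,f_1,\dots$ are orthonormal for the uniform probability measure. Superscripts identify the manifold. On a product, eigenfunctions multiply and eigenvalues add. An eigenfunction is *shared* if it depends only on $s$. It is then an eigenfunction of both products, with the same eigenvalue.

For a function $f$, put $\hat f=d^{-1/2}(f(x_i))_{i\le d}$. Thus $\hat f_1^{(b)}$ is the vector written $(pd)^{-1/2}\beta_{\pi_b(X)}(f_1^{(b)})$ in [1]. Our normalization absorbs the density $p$.

Fix $m$ and write $\sigma=\sigma_d$. The assumptions of [1], imposed on each product with $n$ its dimension, are:

- **(i)** All $a_i,b_i,s_i$ are independent and uniformly distributed.
- **(ii)** The eigenvalues $\mu_0,\dots,\mu_{m-1}$ are simple.
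- **(iii)** $\sigma\to0$ and $\sigma^{n/2+2}>C_m\log d/d$. Here any constant $C_m>0$ is allowed.

Throughout, $d$ is sufficiently large. As in [1, 4], implied constants may depend on the manifolds, $m$ and $C_m$.

### 2.2 Graph Laplacians and Graph Filters

For each dataset, let
$$\kappa(x,y)=\frac{\operatorname{vol}\mathcal M}{(4\pi\sigma)^{n/2}}\,e^{-\|x-y\|^2/4\sigma},\qquad K_{ij}=\frac{\kappa(x_i,x_j)}d,\qquad L=I-D^{-1/2}KD^{-1/2},$$
where $D$ is the diagonal matrix of row sums of $K$. The prefactor cancels in $L$. The bandwidth $\sigma$ is a squared length, as in [4], the source of assumption (iii).

Since $K$ and $D-K$ are positive semidefinite, $L$ has eigenvalues $0=\lambda_0\le\dots\le\lambda_{d-1}\le1$. Choose orthonormal eigenvectors $v_k$ as functions of their own dataset alone, with $\langle v_k,\hat f_k\rangle\ge0$. For a threshold $\tau$, the two operators of [1] are
$$P=I-\sum_{\lambda_j^{(1)}<\tau}v_j^{(1)}(v_j^{(1)})^T,\qquad Q_\tau=\sum_{\lambda_k^{(2)}\le\tau}(1-\lambda_k^{(2)})\,v_k^{(2)}(v_k^{(2)})^T.$$

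Let $r$ be the index for which $f_r^{(2)}=f_1^{(b)}$. We take $m>r$, and call $\tau$ *admissible* if
$$\tau\ge\lambda_r^{(2)}\qquad\text{and}\qquad\operatorname{rank}(I-P)\le m.$$
In words, the target mode is retained, and the filter uses only modes covered by (ii). These conventions are set out in [2, Section 4.3]. They are used in [1] in Eq. 82 and in the applications of its Lemma 4.

## 3 Method

The eigenvectors of the second graph fall into three groups. Those before $v_r$ approximate shared eigenfunctions, so $P$ nearly annihilates them. The target $v_r$ is nearly fixed by $P$. Those after $v_r$ have a smaller Rayleigh quotient, so we need no information about how $P$ acts on them.

Lemma 5 makes this quantitative. Because $\lambda_r$ and $\lambda_{r+1}-\lambda_r$ are both on the scale $\sigma$, it bounds the squared error by a constant times
$$\sum_{k<r}\|Pv_k\|^2+\sigma^{-1}\|(I-P)v_r\|^2 .$$

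Eigenvector errors are $O(\sqrt\sigma)$ in norm, which handles the first term. The second term requires inner products of size $O(\sigma)$ between $v_r$ and the low eigenvectors of the first graph. We obtain these by conditioning on one entire dataset and, for shared modes, by using the symmetry of $L$.

## 4 Theoretical Foundation

**Theorem 1.** *Assume (i)–(iii) for both products. For large $d$, the following holds with probability at least $1-d^{-10}$. For every admissible $\tau$ and every*
$$\delta\in\operatorname*{arg\,max}_{\|v\|=1}\;v^TPQ_\tau Pv,$$
*there is $\alpha\in\{-1,1\}$ such that*
$$\big\|\delta-\alpha\hat f_1^{(b)}\big\|^2=O(m\sigma_d).$$

Appendix A contains the proof. The theorem implies Theorem 1 of [1], whose bound is
$$O(m\sigma_d)+O\big(m\sigma_d^{-n/4-1/2}\sqrt{\log d/d}\big)$$
and whose failure probability is $4m^2d^{-10}+(2m+6)d^{-9}$.

The threshold may depend on the data, and the two graphs need not retain the same shared modes. On the event constructed in the proof, $\tau=t\sigma$ is admissible for any fixed $t\in(\mu_1^{(b)},\mu_{m-1}^{(1)}]$ and large $d$.

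## 5 Conclusion

Convergence of the differential vector follows from two properties of the filter: it nearly removes the modes before the target, and it nearly preserves the target. A Rayleigh quotient converts these properties directly into the error bound, without approximating the filtered operator in norm.

## A Additional Theoretical Foundation

### A.1 Theorems 2, 3 and 4

We quote three published results. None concerns graph eigenvectors, filters or pairs of graphs. Here $\mathcal M$ is an embedded $n$-dimensional manifold as in Section 2.1, and all points are independent and uniform on it.

**Theorem 2** (Kernel expansion [8, Lemma 8]). *There is a bounded function $\omega$ such that, for each smooth $f$ and uniformly in $x$,*
$$\mathbb E_y[\kappa(x,y)f(y)]=f(x)+\sigma\big(\omega(x)f(x)+\Delta f(x)\big)+O(\sigma^2).$$

**Theorem 3** (Eigenvalue consistency [9, Theorem 2 and Corollary 1]). *Let $n\ge2$. Let $\chi$ be positive, decreasing and Lipschitz on $[0,1]$, and zero beyond. Suppose $h\to0$ and $hd^{1/n}/\log d\to\infty$, and set*
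$$W_{ij}=\frac{\operatorname{vol}\mathcal M}{dh^n}\,\chi\big(\|x_i-x_j\|/h\big).$$
*For fixed $k$, with probability $1-O(d^{-11})$, the eigenvalue of index $k$ of $\operatorname{diag}(W\mathbf 1)-W$ equals*
$$(1+o(1))\,\frac{h^2\mu_k}2\int_{\mathbb R^n}z_1^2\,\chi(\|z\|)\,dz .$$

The condition $n\ge2$ is automatic for our products, since $m\ge2$ and a closed curve violates (ii).

**Theorem 4** (Bernstein and Hoeffding inequalities [10, Sections 2 and 5]).

*(a) Let $Z_1,\dots,Z_N$ be i.i.d. Let $U$ be the average of $\xi(Z_i)$, or the average of a symmetric $\xi(Z_i,Z_j)$ over $i\ne j$. If $|\xi|\le B$ and $\mathbb E\xi^2\le V$, then*
$$\Pr(|U-\mathbb EU|>t)\le2\exp\Big(-\frac{\lfloor N/2\rfloor t^2}{2V+2Bt}\Big).$$

*(b) If the $Y_i$ are independent and centered, $|Y_i|\le B$, and $w$ is a fixed vector, then*
$$\Pr\Big(\Big|\sum_iw_iY_i\Big|>tB\|w\|\Big)\le2e^{-t^2/2}.$$

By (iii), $\sqrt{\log d/d}=O(\sigma)$. So when $B$ and $\|w\|$ are $O(1)$, part (b) gives
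$$d^{-1/2}\sum_iw_iY_i=O(\sigma)\quad\text{with probability }1-O(d^{-12}).\tag{1}$$

### A.2 Auxiliary Lemmas for the Proof of Theorem 1

The first lemma is deterministic. Its eigenpairs are those of $L^{(2)}$.

**Lemma 5.** *Let $P$ be any orthogonal projection. Suppose $\tau\ge\lambda_r$ and $\gamma:=\lambda_{r+1}-\lambda_r>0$. Every unit maximizer $\delta$ of $v^TPQ_\tau Pv$ satisfies*
$$1-\langle\delta,v_r\rangle^2\le\frac{\|(I-P)v_r\|^2}{\gamma}+\Big(1+\frac{\lambda_r}\gamma\Big)\sum_{k<r}\|Pv_k\|^2 .$$

The second lemma concerns either graph on its own.

**Lemma 6.** *Assume (i)–(iii), and fix a finite set $\mathcal G$ of eigenfunctions containing $f_0,\dots,f_{m-1}$. With probability $1-O(d^{-11})$, the following hold for all $k<m$ and all $g\in\mathcal G$, where $\nu$ denotes the eigenvalue of $g$.*

*(a) For fixed $c>0$, the projection of $\hat g$ onto $\operatorname{span}\{v_j:|\lambda_j-\sigma\nu|\ge c\sigma\}$ has norm $O(\sqrt\sigma)$.*

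*(b) For a constant $c_0>0$,*
$$\lambda_k=\sigma\mu_k+O(\sigma^{3/2}),\qquad\lambda_{k+1}-\lambda_k\ge c_0\sigma,\qquad\|v_k-\hat f_k\|=O(\sqrt\sigma).$$

*(c) If $\nu\ne\mu_k$, then $\langle v_k,\hat g\rangle=O(\sigma)$.*

### A.3 Proofs of Auxiliary Lemmas

**Proof of Lemma 5.** If $Pv_r=0$, the right side is at least $1/\gamma\ge1$ and there is nothing to prove. Otherwise, since $Q_\tau\succeq(1-\lambda_r)v_rv_r^T$, the test vector $Pv_r/\|Pv_r\|$ shows that the maximum is at least $(1-\lambda_r)\|Pv_r\|^2>0$. Thus $\delta$ is an eigenvector of $PQ_\tau P$ with positive eigenvalue. Hence $P\delta=\delta$ and
$$\delta^TQ_\tau\delta\ge1-\lambda_r-\|(I-P)v_r\|^2 .$$

The eigenvalue of $Q_\tau$ on $v_k$ is at most $1$ for $k<r$, equals $1-\lambda_r$ for $k=r$, and is at most $1-\lambda_{r+1}$ for $k>r$. Therefore
$$\delta^TQ_\tau\delta\le1-\lambda_{r+1}+\gamma\langle\delta,v_r\rangle^2+\lambda_{r+1}\sum_{k<r}\langle\delta,v_k\rangle^2 .$$
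Compare the two bounds, use $|\langle\delta,v_k\rangle|=|\langle\delta,Pv_k\rangle|\le\|Pv_k\|$, and divide by $\gamma$. ∎

**Proof of Lemma 6.** We first estimate the residual $e_g=(L-\sigma\nu I)D^{1/2}\hat g$. For $f,g\in\mathcal G$, put
$$\xi_0=\kappa(x,y),\qquad\xi_1=\xi_0\cdot(g(x)-g(y)),\qquad\xi_2=\xi_1\cdot(f(x)-f(y)).$$
Theorem 2 and the symmetry of $\kappa$ give
$$\mathbb E_y\xi_0=1+O(\sigma),\qquad\mathbb E_y\xi_1=\sigma\nu g(x)+O(\sigma^2),\qquad\tfrac12\mathbb E\xi_2=\mathbb E[f(x)\xi_1]=\sigma\nu\,\mathbb E[fg]+O(\sigma^2).$$

The functions $f,g$ are Lipschitz for the ambient distance, and $\kappa(x,y)\|x-y\|^q=O(\sigma^{(q-n)/2})$ for each fixed $q\ge0$. Hence, for $q=0,1,2$,
$$|\xi_q|=O(\sigma^{(q-n)/2}),\qquad\mathbb E_y\xi_q^2\le O(\sigma^{q-n/2})\,\mathbb E_y\kappa=O(\sigma^{q-n/2}).$$

Apply Theorem 4(a) with $t=A\sigma^{1+q/2}$. For $q=0,1$, condition on $x_i$ and average over $j\ne i$. For $q=2$, average over pairs. The exponent has order $A^2d\sigma^{n/2+2}$, which by (iii) exceeds $12\log d$ for a large constant $A$. Including the diagonal terms and replacing $d-1$ by $d$ changes each average by $O(\sigma^{-n/2}/d)=O(\sigma^2)$. A union bound gives, with probability $1-O(d^{-11})$ and for all $i$,
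$$\begin{aligned}
D_{ii}&=\frac1d\sum_j\xi_0(x_i,x_j)=1+O(\sigma),\\
\sqrt d\,\big((D-K)\hat g\big)_i&=\frac1d\sum_j\xi_1(x_i,x_j)=\sigma\nu g(x_i)+O(\sigma^{3/2}),\\
\hat f^T(D-K)\hat g&=\frac1{2d^2}\sum_{j,l}\xi_2(x_j,x_l)=\sigma\nu\,\mathbb E[fg]+O(\sigma^2).
\end{aligned}$$
Eq. 1 with $w_i=d^{-1/2}$ also gives $\langle\hat f,\hat g\rangle=\mathbb E[fg]+O(\sigma)$. Since $e_g=D^{-1/2}\big((D-K)\hat g-\sigma\nu D\hat g\big)$, we conclude that
$$\|D^{1/2}\hat g-\hat g\|=O(\sigma),\qquad\|e_g\|=O(\sigma^{3/2}),\qquad\langle\hat f,e_g\rangle=O(\sigma^2).\tag{2}$$

*Part (a).* By the spectral theorem, the projection of $D^{1/2}\hat g$ onto the stated span has norm at most $\|e_g\|/(c\sigma)$. Now apply Eq. 2.

*Part (b).* Deleting all edges longer than $R\sqrt\sigma$ can only decrease the quadratic form of $D-K$. The remaining weights are those of Theorem 3, with $h=R\sqrt\sigma$ and $\chi(t)=R^n(4\pi)^{-n/2}e^{-R^2t^2/4}$ on $[0,1]$. That theorem applies because (iii) gives $h\gtrsim d^{-1/(n+4)}$. Since $D=I+O(\sigma)$, the min–max principle yields
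$$\lambda_m\ge(c_R-o(1))\,\sigma\mu_m,\qquad c_R=\frac12\int_{\|z\|\le R}z_1^2\,\frac{e^{-\|z\|^2/4}}{(4\pi)^{n/2}}\,dz .$$
As $c_R\to1$ when $R\to\infty$, we may fix $R$ with $c_R\mu_m>\mu_{m-1}$.

For $k<m$ we have $\|\hat f_k\|=1+O(\sigma)$, so Eq. 2 shows that $L$ has an eigenvalue within $O(\sigma^{3/2})$ of $\sigma\mu_k$. These $m$ eigenvalues are distinct by (ii), and all lie below $\lambda_m$. They are therefore $\lambda_0,\dots,\lambda_{m-1}$, which proves the first two claims.

By (a), the component of $\hat f_k$ orthogonal to $v_k$ now has norm $O(\sqrt\sigma)$. Our sign convention then gives $\langle v_k,\hat f_k\rangle=1+O(\sigma)$, and the third claim follows.

*Part (c).* By the symmetry of $L$, part (b) and Eq. 2,
$$(\lambda_k-\sigma\nu)\langle v_k,D^{1/2}\hat g\rangle=\langle v_k,e_g\rangle=\langle v_k-\hat f_k,e_g\rangle+\langle\hat f_k,e_g\rangle=O(\sigma^2).$$
Divide by $|\lambda_k-\sigma\nu|\ge\sigma|\mu_k-\nu|/2$, and replace $D^{1/2}\hat g$ by $\hat g$ at a cost of $O(\sigma)$. ∎

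### A.4 Proof of Theorem 1

Write $\lambda_k,v_k,\mu_k,f_k$ for the quantities of the second dataset. For the first, write $u_j=v_j^{(1)}$ and $g_j=f_j^{(1)}$. Apply Lemma 6 to both graphs, including in each set $\mathcal G$ every shared function among the first $m$ eigenfunctions of either product.

**The modes before the target are removed.** Let $k<r$. Since $\mu_k<\mu_1^{(b)}$, the function $f_k$ is shared. The range of $P$ is spanned by eigenvectors of $L^{(1)}$ whose eigenvalues are at least
$$\tau\ge\lambda_r\ge\sigma\mu_k+\tfrac12(\mu_r-\mu_{r-1})\sigma .$$
Lemma 6(a) for the first graph and Lemma 6(b) for the second give
$$\|Pv_k\|\le\|P\hat f_k\|+\|v_k-\hat f_k\|=O(\sqrt\sigma).\tag{3}$$

**The target is preserved.** For $j<m$, write
$$\langle u_j,v_r\rangle=\langle u_j-\hat g_j,\,v_r-\hat f_r\rangle+\langle u_j-\hat g_j,\,\hat f_r\rangle+\langle\hat g_j,\,v_r\rangle .$$
Each of the three terms is $O(\sigma)$:

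- The first is bounded by a product of two $O(\sqrt\sigma)$ errors, by Lemma 6(b).
- For the second, condition on $X^{(1)}$. This fixes $w=u_j-\hat g_j$, whose norm is at most $1+\|g_j\|_\infty$. The variables $Y_i=f_1^{(b)}(b_i)$ remain independent, bounded and centered, so Eq. 1 applies.
- For the third, suppose first that $g_j$ is shared. It is then an eigenfunction of $\mathcal M_2$ orthogonal to $f_r$. Its eigenvalue differs from the simple eigenvalue $\mu_r$, so Lemma 6(c) applies. Otherwise $g_j=f_l^{(a)}f_k^{(s)}$ with $l\ge1$. Condition on $X^{(2)}$ and apply Eq. 1 with $w_i=(v_r)_i\,f_k^{(s)}(s_i)$ and $Y_i=f_l^{(a)}(a_i)$.

For every admissible $\tau$, it follows that
$$\|(I-P)v_r\|^2\le\sum_{j<m}\langle u_j,v_r\rangle^2=O(m\sigma^2).\tag{4}$$

**Combining the estimates.** Lemma 6(b) gives $\gamma\ge c_0\sigma$ and $\lambda_r=O(\sigma)$. Inserting Eqs. 3 and 4 into Lemma 5 yields $1-\langle\delta,v_r\rangle^2=O(m\sigma)$. Choose $\alpha\in\{-1,1\}$ with $\alpha\langle\delta,v_r\rangle\ge0$. Then $\|\delta-\alpha v_r\|^2\le2(1-\langle\delta,v_r\rangle^2)$, and so
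$$\big\|\delta-\alpha\hat f_1^{(b)}\big\|^2\le2\|\delta-\alpha v_r\|^2+2\|v_r-\hat f_r\|^2=O(m\sigma).$$

We used Lemma 6 twice and Eq. 1 at most $2m$ further times, and none of these events depends on $\tau$. The total failure probability is $O(d^{-11})$, which is at most $d^{-10}$ for large $d$. ∎
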